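# A strategyproof cost-sharing mechanism in the core that recovers two-thirds of the cost of metric facility location

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic, polynomial time, strategyproof cost-sharing mechanism for the metric uncapacitated facility location game that recovers two-thirds of the cost. Its payments lie in the core, in the sense that no coalition of served cities pays more than its stand-alone cost. The budget balance factor of $3/2$ improves on the $1.861$ of Devanur, Mihail and Vazirani and on the $1.61$ of Mehta, Roughgarden and Sundararajan. No mechanism in the core that respects consumer sovereignty can have a factor below $1.463$. The improvement comes from changing the order in which the greedy algorithm raises its dual variables.

*Keywords:* Cost-sharing; Core; Strategyproof; Facility location; Dual fitting

## 1. Introduction

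A cost sharing mechanism collects bids for a service, decides whom to serve, and divides the cost among those served. Three demands are natural. No user should gain by lying, no group of served users should pay more than it would cost to serve that group alone, and the payments should cover the cost. For facility location the last two demands already conflict. One therefore asks for the smallest $\beta$ such that a $1/\beta$ fraction of the cost can always be recovered.

Devanur, Mihail and Vazirani [4] obtained $\beta=O(\log n)$ for set cover and $\beta=1.861$ for metric facility location. Their method is to run a greedy algorithm, read its scaled dual variables as ascending prices, and discard a bidder when the price passes his bid. For set cover the logarithmic order is forced by the integrality gap (see [17]), so we consider facility location only.

Mehta, Roughgarden and Sundararajan [13] placed this method in their framework of acyclic mechanisms and reached $\beta=1.61$, using the second greedy algorithm of Jain et al. [10]. Since the analysis in [10] shows that the scaled duals are feasible, these shares also lie in the core. To our knowledge, $1.61$ has remained the best factor for a strategyproof mechanism in the core. For cross-monotonic methods, which give full group-strategyproofness, the best factor is $3$ [9,15]. General reductions from approximation algorithms to cost sharing mechanisms are known [1,5], but they do not guarantee payments in the core.

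The optimization problem has meanwhile advanced to factors $1.52$ [12], $1.5$ [3] and $1.488$ [11]. Recent work [8,14] reaches the threshold $\alpha_*=1.463\ldots$ of Guha and Khuller [7]. These algorithms use greedy augmentation or LP rounding on a set of cities that is known in advance. They do not supply ascending prices from which a bidder can withdraw, and we know of no way to turn them into strategyproof mechanisms in the core.

In this paper we obtain $\beta=3/2$ for metric facility location, in the model of [4] and with all the properties proved there (Theorem 6). The recovered fraction of the cost rises from about $62.1\%$ to $66.7\%$. The core condition rules out more than about $68.4\%$, and we leave this remaining gap open. The mechanism also keeps the $O(\log n)$ approximation to the social cost that is known for the earlier ones [13,16].

We take the offers made to facilities from [10] and the rule for discarding bidders from [4]. What is new is the order in which prices rise, and its analysis. The greedy algorithm raises all unconnected cities together. A distant city then starts contributing to a facility only after nearer cities may have been connected elsewhere. We stop each city when its budget reaches two-thirds of its distance to an open facility. Once all cities have stopped, we raise first those that are furthest from affording a connection. Buhai et al. [2] also modify the greedy algorithm, for $k$-median, but they change the offers and keep the uniform order.

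### 1.1. Organization

Section 2 defines the game, gives the mechanism, and derives the main theorem from one inequality about stars. Section 3 proves that inequality. Section 4 bounds the social cost.

## 2. The facility location cost sharing game

**Definition 1** (Metric uncapacitated facility location). A set $F$ of $m\ge1$ facilities and a set $N$ of $n$ cities lie in a metric space. Facility $i$ has opening cost $f_i\ge0$, and its distance to city $j$ is $c_{ij}$. For $S\subseteq N$, let $C(S)$ be the least total cost of opening some facilities and connecting each city of $S$ to one of them.

**Definition 2.** Each city $j$ has a private utility $u_j\ge0$ and submits a bid $b_j\ge0$. A cost sharing mechanism outputs a set $A$ of served cities, a solution serving $A$, and charges $x_j$. The benefit of $j$ is $u_j-x_j$ if $j\in A$, and $-x_j$ otherwise.

We use the requirements of [4].

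1. *Polynomial time*, for rational input.
2. *Strategyproofness*: bidding $u_j$ maximizes the benefit of $j$, whatever the others bid. The mechanism is *weakly group-strategyproof* if, more generally, no coalition can misreport so that all its members strictly gain.
3. *$\beta$-approximate budget balance (BB)*: $C(A)/\beta\le\sum_{j\in A}x_j\le C(A)$.
4. *Core*: $\sum_{j\in S}x_j\le C(S)$ for every $S\subseteq A$.
5. *No positive transfer (NPT)*: $x_j\ge0$.
6. *Voluntary participation (VP)*: $x_j\le b_j$ for $j\in A$, and $x_j=0$ otherwise.
7. *Consumer sovereignty (CS)*: each city is served if its bid exceeds a threshold that does not depend on the other bids.

A *star* is a facility $i$ together with a set $S$ of cities. A charge vector is in the core exactly when
$$\sum_{j\in S}x_j\le f_i+\sum_{j\in S}c_{ij}\qquad\text{for all } i\in F,\ S\subseteq A,$$
because every solution splits into stars. These are the constraints of the dual of the standard LP relaxation for $A$; see [6].

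### 2.1. The mechanism

Each city that has not been discarded holds a budget $\alpha_j$, which never decreases. Its current price is $\frac23\alpha_j$. Let $r_j$ be its distance to the nearest open facility, with $r_j=\infty$ if none is open, and put
$$w_j=\min(\alpha_j,r_j).$$
City $j$ *offers* $\max(0,w_j-c_{ij})$ to facility $i$. A facility opens when its offers add up to its opening cost. There are two phases, which differ in which cities are *rising*.

* **Phase 1.** A clock $t$ increases from $0$. City $j$ is rising if $\alpha_j<\frac23r_j$. The phase is over when no city is rising.
* **Phase 2.** A clock $z$ decreases from $\max_{j\in A}r_j$. City $j$ is rising if $\alpha_j=r_j-z$. The phase is over when $z=0$, and is skipped if no city remains.

**Algorithm 1** (*Mechanism for facility location*).

Start with $A=N$, all budgets zero and all facilities closed. In Phase 1, and then in Phase 2, repeat the following steps.

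1. While the total offer from $A$ to some closed facility equals its opening cost, open the first such facility and update the offers.
2. If the phase is over, leave it.
3. Discard from $A$ every rising city with $\frac23\alpha_j=b_j$.
4. Run the clock, raising the budgets of the rising cities at unit rate. Stop when a closed facility becomes fully paid for, a city starts or stops rising, the price of a rising city reaches its bid, or the phase is over.

Finally, connect each $j\in A$ to its nearest open facility and charge it $x_j=\frac23\alpha_j$. Discarded cities pay nothing.

We record some immediate facts. The distances $r_j$ never increase. Hence a city that stops rising in Phase 1 does not rise again in that phase, and until it stops it has $\alpha_j=t$. A rising city always has $w_j=\alpha_j$. For every city not yet discarded,
$$w_j\ge\min\left(t,\tfrac23r_j\right)\ \text{ in Phase 1},\qquad w_j\ge\max\left(\tfrac23r_j,\ r_j-z\right)\ \text{ in Phase 2}.\tag{1}$$
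The offers to a closed facility never exceed its cost, and the offers to an open facility are zero. So at all times, for every facility $i$ and every set $S$ of cities not yet discarded,
$$\sum_{j\in S}\max(w_j,c_{ij})\le f_i+\sum_{j\in S}c_{ij}.\tag{2}$$

**Lemma 1.** *Algorithm 1 runs in polynomial time and satisfies NPT, VP and CS.*

**Proof.** There are at most $m$ openings and $n$ discards. Within a phase, each city starts or stops rising at most once between consecutive openings. So there are $O(mn)$ events, and the next one is found by solving piecewise linear equations in the clock. A new opening time solves a linear equation whose leading coefficient is an integer at most $n$. Thus a common denominator of the numbers involved grows by a factor of at most $n$ per opening, and bit lengths stay polynomial.

NPT and VP are clear. While $j$ is rising, (2) with $S=\{j\}$ gives $\alpha_j\le C(\{j\})$. So any bid above $\frac23C(\{j\})$ guarantees service. □

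**Lemma 2.** *The solution returned costs exactly $\sum_{j\in A}\alpha_j$.*

**Proof.** We claim that throughout the run
$$\sum_{j\in A}\alpha_j=\sum_{i\text{ open}}f_i+\sum_{j\in A}w_j.$$
Raising or discarding a rising city changes both sides equally, since $w_j=\alpha_j$. Opening $i$ lowers each $w_j$ by its offer to $i$, and these offers sum to $f_i$. At the end $w_j=r_j$ for all $j\in A$, by (1). □

The next lemma is the main technical result. It is proved in Section 3.

**Lemma 3.** *At the end of the run, every $i\in F$ and $S\subseteq A$ satisfy*
$$\sum_{j\in S}\alpha_j\le\frac32\Big(f_i+\sum_{j\in S}c_{ij}\Big).$$

**Lemma 4.** *The charges lie in the core and are $3/2$-approximately budget balanced.*

**Proof.** By Lemma 3 the charges satisfy all the star constraints, so they lie in the core. In particular their sum is at most $C(A)$. By Lemma 2 their sum is two-thirds of the cost of a solution for $A$, hence at least $\frac23C(A)$. □

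The incentive argument is the usual one for ascending prices [4,13].

**Lemma 5.** *The mechanism is weakly group-strategyproof, and hence strategyproof.*

**Proof.** Compare the run in which a coalition bids truthfully with a run in which it does not, the other bids being fixed. Bids affect the course of a run only through Step 3. If the two runs coincide, nobody gains. Otherwise, at their first difference, some member $j$ of the coalition is discarded in one run but not in the other.

If $j$ is discarded in the untruthful run, its benefit there is zero. If it is discarded in the truthful run, its price has reached $u_j$. Prices never fall, so its benefit in the untruthful run is at most zero. A truthful city has nonnegative benefit, so in neither case does $j$ strictly gain. □

Together these lemmas give our result.

**Theorem 6.** *For the metric uncapacitated facility location game, Algorithm 1 is a deterministic polynomial time mechanism that is weakly group-strategyproof, is $3/2$-approximate BB, satisfies NPT, VP and CS, and is in the core. It recovers exactly two-thirds of the cost of the solution it builds.*

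**Remark.** If all bids are high, CS forces $A=N$, and charges in the core sum to at most the LP optimum. The integrality gap of the LP has supremum $\alpha_*=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$ ([7]; see [8, Theorem 1.3]). Hence no mechanism in the core that satisfies CS has $\beta<\alpha_*$, regardless of incentives or running time.

## 3. Dual fitting

We now prove Lemma 3. Fix a facility $i$ and a nonempty set $S$ of served cities.

Extend both clocks to range over $[0,\infty)$, with nothing happening in the added stretches. A *moment* is a clock reading in one of the two phases. Quantities at a moment are computed from the facilities opened strictly earlier.

Let $\rho$ be the distance from $i$ to the nearest open facility. As time passes, $\rho$ is a nonincreasing, left-continuous step function. It becomes finite in Phase 1, since some city is served. By the triangle inequality,
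$$\rho-c_{ij}\le r_j\le\rho+c_{ij}.\tag{3}$$

We will construct a measure $\theta$ of total mass $3/2$ on moments, such that the final budget of each $j\in S$ satisfies
$$\alpha_j\le\int\max(w_j,c_{ij})\,d\theta.\tag{4}$$
We call the right side the *credit* of $j$. Summing (4) over $S$ and integrating (2) proves Lemma 3. Taking a weighted sum of the offer constraints is the idea behind the factor-revealing LP of [10]. Here the weights will depend on the history of $\rho$.

Let $M$ be the largest time $t$ in Phase 1 with $t\le\rho(t)$. Then $\rho\ge M$ up to and including time $M$, and $\rho\le M$ afterwards. If $M=0$, then $r_j\le c_{ij}$ at all positive times, so $\alpha_j\le c_{ij}$ and the lemma holds. Otherwise, scale all costs and bids so that $M=2$. Then
$$\rho\ge2\ \text{ in Phase 1 for } t\le2,\qquad \rho\le2\ \text{ at all later moments.}\tag{5}$$

### 3.1. Parameters

The measure $\theta$ will have mass $q$ in Phase 2 and mass $h=\frac32-q$ in Phase 1. Define the constants
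$$E=\tfrac12e^{3/2}=2.240844\ldots,\qquad Q=\ln E=\tfrac32-\ln2=0.80685\ldots,\qquad \sigma=e^{-1/2}-\tfrac12=0.106530\ldots$$
The value of $q$ will be chosen in $[Q/2,Q]$, so that $h\ge\ln2$. For such $q$ put $X=e^q\in[\sqrt E,E]$ and
$$\lambda=\frac{X^2-E}{X^2-X},\qquad V=\min(0.9,\ 1-\sigma\lambda),\qquad L_q=1+\frac{0.15}{1-q}.$$
These are continuous in $q$. We have $0\le\lambda\le1$, with $\lambda=0$ at $q=Q/2$ and $\lambda=1$ at $q=Q$. Also $0.89<V\le0.9$ and $1<L_q<2$.

**Lemma 7.** *For every $q\in[Q/2,Q]$:*

(a) $Ve^q\ge2\lambda$;

(b) $\lambda q\le2q-\frac34$.

**Proof.** (a) Suppose first that $V=1-\sigma\lambda$. After clearing denominators, the claim is
$$(1-\sigma)X^3-3X^2+\sigma EX+2E\ge0.$$
The left side is at least $0.89346X^3-3X^2+0.2387X+4.4816$. Substitute $X=2.2+s$, where $s\ge-1$. This polynomial becomes
$$0.00030208+0.0117392\,s+(2.896836+0.89346\,s)s^2\ \ge\ 0.0003-0.012|s|+2s^2\ >\ 0.$$

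Now suppose that $V=0.9$, so that $\lambda<0.94$. If $X\ge2.1$, then $VX\ge1.89>2\lambda$. If $X\le2.1$, the claim is $0.9X^3-2.9X^2+2E\ge0$. This polynomial decreases on $[0,2.1]$ and exceeds $0.02$ at $2.1$.

(b) For $X\ge1$ we have $\ln X\ge3(X^2-1)/(X^2+4X+1)$. Indeed, the difference vanishes at $1$ and has derivative $(X-1)^4/\big(X(X^2+4X+1)^2\big)$. Therefore
$$(2-\lambda)q\ge\frac{3(X^2-2X+E)(X+1)}{X(X^2+4X+1)}.$$
The right side is at least $\frac34$ exactly when $3X^3-8X^2+(4E-9)X+4E\ge0$. For $X\ge0$ we have $3X^3-8X^2\ge-2048/243>-8.5$. For $X\le E$ the remaining terms sum to more than $8.8$. □

### 3.2. Weights for the first phase

For $\xi\in[0,h]$, let $g(\xi)=2-\lambda$ if $\xi\le q$, and $g(\xi)=1$ otherwise. Let $\tau$ be the continuous solution of
$$\tau(\xi)=2-\int_0^\xi(\tau-g).\tag{6}$$
On Phase 1, define $\theta$ as the image of Lebesgue measure on $[0,h]$ under the map $\xi\mapsto t=\tau(\xi)$.

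**Lemma 8.** *The function $\tau$ is nonincreasing, and:*

(a) $\max(1.4,\ 1+e^{-\xi})\le\tau(\xi)\le2$;

(b) $\int_0^h\tau\ge2-\lambda q$;

(c) $\int_0^{1/2}\tau\ge V$.

**Proof.** The definition of $\lambda$ gives $(1-\lambda)e^q+\lambda=E/X=\frac12e^h$. Solving (6) and using this identity,
$$\tau(\xi)=2-\lambda+\lambda e^{-\xi}\quad(\xi\le q),\qquad \tau(\xi)=1+\tfrac12e^{h-\xi}\quad(\xi\ge q).$$
So $\tau$ is nonincreasing and $1+e^{-\xi}\le\tau(\xi)\le2$.

If $q\le h$, then $\tau(h)=\frac32$. If $q>h$, then $h<\frac34$, so $\tau(h)\ge1+e^{-3/4}>1.4$. This proves (a).

When $q>h$, the same identity gives $\tau(h)=\frac32-(1-\lambda)(e^{q-h}-1)$. Thus in both cases
$$\tau(h)\le\tfrac32-(1-\lambda)\max(0,q-h)=\lambda q+\int_0^hg.$$
Combining this with (6) at $\xi=h$ proves (b).

If $q\ge\frac12$, the integral in (c) equals $1-\sigma\lambda$. If $q<\frac12$, then $h>1$, so $\tau(\frac12)>1+\frac12e^{1/2}>1.8$ and the integral exceeds $0.9$. □

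### 3.3. Weights for the second phase

Recall that larger values of $z$ are earlier. For an atomless measure $\nu$ on Phase 2, let $\nu'$ be its restriction to the earliest half of its mass.

**Lemma 9.** *There are $q\in[Q/2,Q]$, $L\in[L_q,2]$, and an atomless measure $\nu$ of mass $q$ on Phase 2 with the following properties. For every $z^*\ge0$, writing $p=\max(\rho(z^*),L)$:*

(a) $\displaystyle p-z^*\le V+\int_{z\ge z^*}(p-z)\,d\nu$;

(b) $\displaystyle\int_{z<z^*}(p-z)\,d\nu\le z^*$.

*Moreover:*

(c) $\displaystyle\int\rho\,d\nu'\ge\lambda q$.

**Proof.** We first construct $\nu$ for arbitrary $V\in[0.89,0.9]$ and $L\in[1,2]$, and then choose the parameters.

*Construction.* Split Phase 2 into intervals $I_k=[z_k,z_{k-1})$ on which $\rho$ is constant, where $\infty=z_0>z_1>\dots>z_K=0$. Let $p_k$ be the value of $\max(\rho,L)$ on $I_k$. By (5), $2\ge p_1\ge\dots\ge p_K$. Put $\Delta_k=p_k-p_{k+1}$.

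Starting from $a_0=0$ and $v_1=V$, define
$$v_k'=\max(v_k,\ p_k-z_k),\qquad a_k=a_{k-1}+\ln\frac{v_k'}{v_k},\qquad v_{k+1}=v_k'-a_k\Delta_k.$$
Let $\varphi(a)=ae^{-a}$. By induction,
$$v_k'e^{-a_k}=v_ke^{-a_{k-1}}=V-\sum_{l<k}\varphi(a_l)\Delta_l.$$
The right side is at least $V-2/e>0$, so the recursion is well defined.

If $a_k>a_{k-1}$, then $v_k'=p_k-z_k\le p_k$, and hence
$$V\le p_ke^{-a_k}+\sum_{l<k}\varphi(a_l)\Delta_l.\tag{7}$$
If such an $a_k$ were at least $1$, this would give $V\le2/e$, which is false. So all $a_k<1$. Since $\varphi$ increases on $[0,1]$, we have $\varphi(a_l)\le e^{-a_k}$ in (7), and so $V\le2e^{-a_k}$. Thus
$$a_K\le\ln(2/V).\tag{8}$$

For each $k$, give $\nu$ the density $1/(p_k-z)$ on the set
$$\{z:\ v_k<p_k-z\le v_k'\}.$$
This set has mass $a_k-a_{k-1}$. It lies in $I_k$, because for $k>1$ we have $v_k\ge v_{k-1}'-\Delta_{k-1}\ge p_k-z_{k-1}$. The total mass of $\nu$ is $a_K$, which is a continuous function of $(V,L)$.

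*Choice of parameters.* Let $V$ and $L=L_q$ depend on $q$ as in Section 3.1. At $q=Q$, (8) and Lemma 7(a) give $a_K\le q$. If $a_K\ge q$ at $q=Q/2$, then by continuity some $q$ has $a_K=q$, and we choose it.

Otherwise, fix $q=Q/2$ and increase $L$ from $L_q$ towards $2$. At $L=2$ the mass is $\ln(2/0.9)>Q/2$, so some $L$ gives $a_K=q$.

In both cases $\nu$ has mass $q$, and either $L=L_q$ or $\lambda=0$. Let $k^*$ be the last index whose interval has positive mass.

*Proof of (a).* By induction on $k$, for $z^*\in I_k$ we have
$$V+\int_{z\ge z^*}(p_k-z)\,d\nu=\max(v_k,\ p_k-z^*).\tag{9}$$
Indeed, within $I_k$ the integrand cancels the density. On passing to $I_{k+1}$, replacing $p_k$ by $p_{k+1}$ lowers the left side by $a_k\Delta_k$. Equation (9) implies (a).

*Proof of (b).* If there is no mass later than $z^*$, the claim is trivial. Otherwise $p\ge p_{k^*}$. Apply (9) at $z_{k^*}$ and use $q<1$ to get
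$$\int(p-z)\,d\nu=p_{k^*}-z_{k^*}-V+q(p-p_{k^*})\le p-V.$$
Subtracting (a) gives (b).

*Proof of (c).* We may assume $\lambda>0$, so that $L=L_q$. Sums below range over $l<k^*$.

Suppose first that $\rho\ge L$ almost everywhere with respect to $\nu'$. Then
$$\int\rho\,d\nu'=\frac q2\,p_{k^*}+\sum_l\min\left(a_l,\frac q2\right)\Delta_l.$$
For $0\le a\le q$ we have $\min(a,q/2)\ge\frac q2e^q\varphi(a)$, because $qe^q\le QE<2$ and $\varphi(a)\le e^{-q}$. So (7) at $k^*$ and Lemma 7(a) give
$$\int\rho\,d\nu'\ge\frac q2e^qV\ge\lambda q.$$

In the remaining case, $\rho$ falls below $L$ during the first half of $\nu$. Then $p_{k^*}=L$, and the moments with $\rho>L$ form an initial segment of mass $a\le q/2$. Put
$$\bar a=\frac1{2-L}\sum_la_l\Delta_l.$$
We have $\sum_l\Delta_l\le2-L$, and $a_l\le a$ whenever $\Delta_l>0$. So $\bar a\le a$, and
$$\int\rho\,d\nu'\ge La+\sum_la_l\Delta_l\ge2\bar a.$$

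Suppose (c) fails. Then $\bar a<q-\frac38$ by Lemma 7(b). The function $\varphi$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$. So (7) and Jensen's inequality give
$$V\le Le^{-q}+(2-L)\,\varphi\left(q-\tfrac38\right).$$
Using $e^{3/8}<1.6$ and $(L-1)(1-q)=0.15$, we obtain
$$V\le e^{-q}\Big(L+1.6(2-L)\left(q-\tfrac38\right)\Big)=1.6(q+0.4)e^{-q}\le1.6\,e^{-0.6}<0.88.$$
This contradicts $V>0.89$. □

### 3.4. Every budget is covered

**Proof of Lemma 3.** Take $q$, $L$ and $\nu$ from Lemma 9. Let $\theta$ be the measure of Section 3.2 on Phase 1, and $\nu$ on Phase 2. Its mass is $h+q=\frac32$.

It remains to prove (4). Fix $j\in S$, let $y$ be its final budget, and write $d=c_{ij}$.

**Case 1: the budget does not rise in Phase 2, and $y\le2$.**

Here $w_j=t$ for $t\le y$. At all later moments $w_j\ge\min(y,\rho-d)$, by (3). In Phase 2 use this bound on the first half of $\nu$, and the bound $\max(w_j,d)\ge d$ on the second half. The Phase 2 credit is then at least
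$$\int\min(y+d,\rho)\,d\nu'.\tag{10}$$

Suppose $y+d\le2$. By (5), for $t\le2$ we have $w_j\ge\min(t,y)\ge\frac y2t$. The integrand of (10) is at least $\frac y2\rho$. By Lemmas 8(b) and 9(c), the credit is at least
$$\frac y2\Big(\int_0^h\tau+\lambda q\Big)\ge y.$$

Suppose instead that $y+d>2$. Then (10) is at least $\lambda q$, so the Phase 2 credit is at least $q\max(\lambda,d)$. Let $\xi^*$ be the length of the initial interval of $[0,h]$ on which $\tau>y$. Note that $\tau(\xi^*)\ge y$, and put $\mu=\min(\xi^*,q)$.

At the times $\tau(\xi)$ with $\xi<\xi^*$, (5) gives $\max(w_j,d)\ge\max(2-d,d)\ge1$. These times and Phase 2 together contribute at least
$$\mu(2-d)+(\xi^*-\mu)+\mu d+(q-\mu)\lambda=\lambda q+\int_0^{\xi^*}g.$$
For $\xi>\xi^*$ we have $w_j=\tau(\xi)$. By (6) and Lemma 8(b), the credit is at least
$$\lambda q+\int_0^{\xi^*}g+\int_{\xi^*}^h\tau=\lambda q+\int_0^h\tau-2+\tau(\xi^*)\ge y.$$

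**Case 2: the budget does not rise in Phase 2, and $y>2$.**

The city is still rising after time $2$. By (3) and (5), $y\le\frac23(2+d)$, and in particular $d>1$. Use $w_j=\tau(\xi)\ge1+e^{-\xi}$ for $\xi\le\ln2$, and the bound $d$ on the remaining mass, which is $Q$. The credit is at least
$$\ln2+\tfrac12+Qd=2+Q(d-1)\ge2+\tfrac23(d-1)\ge y.$$

**Case 3: the budget rises in Phase 2.**

Let its last rise end at $z^*$, and put $R=r_j(z^*)$. Then $y=R-z^*$. Up to that moment $r_j\ge R$, so (1) holds with $R$ in place of $r_j$. In particular $y\ge\frac23R$. Put $p=\max(\rho(z^*),L)$ and $d'=R-p$. By (3), $d'\le d$.

*Suppose $R\le2.1$.* Since $\tau\ge1.4$, we have $w_j\ge\frac23R$ on the support of $\theta$ up to the moment $z^*$. Afterwards use the bound $d'$. For $z<z^*$ we have $\frac23R-d'\le y-d'\le p-z$. By Lemma 9(b), the credit is at least
$$R-\int_{z<z^*}\left(\tfrac23R-d'\right)d\nu\ \ge\ R-\int_{z<z^*}(p-z)\,d\nu\ \ge\ y.$$

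*Suppose $R>2.1$.* In Phase 2 use $w_j\ge R-z=d'+p-z$ up to the moment $z^*$, and the bound $d'$ afterwards. By Lemma 9(a), the Phase 2 credit is at least
$$qd'+p-z^*-V=y-V-(1-q)d'.$$
It therefore suffices to show that the Phase 1 credit is at least $V+(1-q)d'$. Note that $h=\frac12+(1-q)$.

If $R\ge3$, then $w_j\ge\tau(\xi)$ at each time $\tau(\xi)$. Use this for $\xi\le\frac12$, and the bound $d'$ for the rest. Lemma 8(c) gives the claim.

If $2.1<R<3$, then $p\ge L_q$ and $V\le0.9$ give
$$V+(1-q)d'\le0.75+(1-q)(R-1).\tag{11}$$
The Phase 1 credit is at least $G(R)=\int_0^h\min(\tau,\frac23R)$, which is concave in $R$. So it is enough to compare $G$ with the right side of (11) at the two endpoints. By Lemmas 8(b) and 7(b),
$$G(3)\ge2-\lambda q\ge0.75+2(1-q).$$
Since $1-q\ge1-Q>\frac16$,
$$G(2.1)=1.4\,h=0.7+1.4(1-q)\ge0.75+1.1(1-q).$$

This proves (4) in every case, and with it Lemma 3. □

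## 4. Social cost

The *social cost* of an outcome is the cost of the solution built plus the utilities of the cities left out. Its optimum is $\min_{T\subseteq N}\big(C(T)+\sum_{j\notin T}u_j\big)$. Roughgarden and Sundararajan [16] showed that the mechanism of [4] approximates this within $O(\log n)$. The standard harmonic sum argument applies to our mechanism as well. Write $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 10.** *Under truthful bids, the social cost of Algorithm 1 is at most $\frac23H_n+\frac52$ times the optimum.*

**Proof.** Fix $T\subseteq N$, and consider a star of cost $D$ in an optimal solution for $T$. A discarded city leaves with budget $\frac32u_j$.

List the cities of the star that are discarded in Phase 1 in reverse order of discarding. Just before the $k$th of them is discarded, at time $t$, the first $k$ all have $w_j=t$. So $t\le D/k$ by (2), and their utilities sum to at most $\frac23H_nD$.

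A city discarded in Phase 2 leaves with budget at most $r_j$. By (1), its utility is at most the value of $w_j$ at the start of Phase 2. By (2), these utilities sum to at most $D$. Adding over the stars,
$$\sum_{j\in T\setminus A}u_j\le\left(\tfrac23H_n+1\right)C(T).$$

By Lemma 2, the core property and VP, the solution built costs
$$\tfrac32\sum_{j\in A}x_j\le\tfrac32C(T)+\tfrac32\sum_{j\in A\setminus T}u_j.$$
Adding these two bounds and the utilities of the cities outside $A\cup T$ proves the theorem. □
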